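# Near-optimal multi-group learning with non-decomposable losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-group learning asks for one predictor that competes with a benchmark class on each of many overlapping subpopulations. Its sample complexity is well understood for losses that average over single examples, but not for general performance measures. This paper determines the worst-case sample complexity for the general losses of Rothblum and Yona, up to logarithmic factors. It is quadratic in the number of examples needed to estimate the loss.

## 1 Introduction

A model can score well on a population while failing on an important part of it. Oakden-Rayner et al. (2020) describe a detector for collapsed lungs that worked much better on patients who had already been treated than on those who had not. They measured this failure by the area under the ROC curve (AUC). Unlike an error rate, the AUC is not an average of penalties for individual predictions, since it depends on how predictions compare with one another. Such measures are called *non-decomposable*. Calibration error, which is central to discussions of fairness, is another example.

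Rothblum and Yona (2021) defined *multi-group learning* with these measures in mind. The learner receives a family $\mathcal G$ of possibly overlapping groups and a benchmark class $\mathcal H$. It must return one predictor that is nearly as good, on every group, as that group's best benchmark. They showed that this is possible whenever the loss can be estimated from samples and is minimized by a pointwise transformation of the true label probabilities. Their sample bound grows as the fourth power of the single-group sample size.

Tosh and Hsu (2022) reduced the fourth power to the first for decomposable losses, by treating each pair of a group and a hypothesis as a sleeping expert. For those losses, learning for all groups is about as easy as estimating the loss on one. They explicitly set non-decomposable losses aside. To our knowledge, two questions have remained open there. Is learning still as easy as estimation? If not, what is the correct power?

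### 1.1 Summary of results

Write $L(f\mid g)$ for the loss of a predictor $f$ on a group $g$, and suppose every group has probability at least $\gamma$. Let $m$ be a sample size sufficient to estimate the loss of one fixed predictor to accuracy $\epsilon/4$ with constant confidence. Call a loss *proper* if it has the pointwise minimizer described above.

Tosh and Hsu (2022, Section 1.2) record the bound of Rothblum and Yona as
$$O\left(\frac{m_{\mathcal H}^4}{\delta^4\gamma}\log\frac{|\mathcal G||\mathcal H|}{\epsilon}\right).$$
Here $\delta$ is the failure probability, and $m_{\mathcal H}$ is the single-group sample size, which that framework controls by uniform convergence over $\mathcal H$. Our first result halves the exponent and makes the dependence on $1/\delta$ polylogarithmic.

**Theorem 8 (Informal).** *For every proper loss,*
$$O\left(\frac{m^2}{\gamma}\log^2\frac{2m|\mathcal G||\mathcal H|}{\gamma\delta}\right)$$
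*examples suffice to find, with probability $1-\delta$, a deterministic predictor $f$ with $L(f\mid g)\le\min_{h\in\mathcal H}L(h\mid g)+\epsilon$ for all $g\in\mathcal G$.*

Our second result shows that the exponent is correct. In contrast to the decomposable case, learning can be much harder than estimation.

**Theorem 10 (Informal).** *There are proper losses for which multi-group learning requires $\Omega(m^2/\gamma)$ examples, even with two groups and two hypotheses.*

The algorithm does better when the loss averages over tuples of bounded size, as the ranking loss behind the AUC does. It then needs $\tilde O(1/(\epsilon^2\gamma))$ examples and runs in polynomial time (Corollary 9). The earlier general bound gives $\epsilon^{-8}$ for these losses. For arbitrary losses our results concern sample size only, as the running time is exponential in $m$.

### 1.2 Related work

**Decomposable losses.** Blum and Lykouris (2020) applied sleeping experts (Freund et al., 1997) to online multi-group learning. Tosh and Hsu (2022) supplied the group-wise online-to-batch conversion on which we build. Recent work sharpens the realizable case (Ardeshir et al., 2026; Bergam et al., 2026), gives conditions for fast rates (Sun et al., 2026), and studies learning with an optimization oracle (Okoroafor, 2026). These works concern expected per-example losses.

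**Outcome indistinguishability.** Following Rothblum and Yona, we seek label probabilities that tests on $m$ examples cannot distinguish from the truth. Dwork et al. (2021) introduced this notion. For a fixed family of single-example tests, game dynamics give sharp rates (Haghtalab et al., 2023). Noarov and Roth (2026) obtain such rates with deterministic predictors, and we borrow their idea of restricting forecasts to confidence intervals before fixing the randomness.

These results do not directly give our bound. The usual hybrid argument requires single-example accuracy of order $1/m$. It also produces tests that depend on both the unknown distribution and the whole predictor.

**Betting and exhaustive sampling.** Converting a test into sequential predictions goes back to Ville (1939) and Yao (1982). Marcussen et al. (2025) relate multi-sample distinguishability to Hellinger distance through multicalibration. Enumerating a solution's possible values on a small sample is familiar from dense optimization problems (Goldreich et al., 1998; Arora et al., 1999).

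**Online boosting.** We stack online learners on one data stream, as in Beygelzimer et al. (2015). Each learner uses a sleeping version of the Prod update (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). A quadratic penalty absorbs the sampling fluctuations, as in van der Hoeven et al. (2023).

**Estimating versus learning.** The best achievable error can sometimes be estimated long before a good predictor can be learned (Kong and Valiant, 2018), for instance from repeated inputs (Lee and Barber, 2021). Our lower bound turns this gap into a conflict between two groups.

### 1.3 Paper outline

Section 2 defines the problem and reduces it to passing tests. Section 3 converts tests into bets on single examples. Section 4 gives the algorithm, and Section 5 gives the lower bound. Proofs are deferred to the appendix.

## 2 Setting and notation

Let $\mathcal X$ be a countable input space, $\mathcal Y=\{0,1\}$ the label space, and $\mathcal Z$ any prediction space. For the data distribution $\mathcal D$, write $\mathcal D(x)$ for the marginal probability of $x$, and let $p(x)=\Pr[y=1\mid x]$. A group $g\subseteq\mathcal X$ has conditional distribution $\mathcal D_g$. Both $\mathcal G$ and $\mathcal H$ are finite, and all groups have probability at least $\gamma$. Big-$O$ notation hides absolute constants, and $\tilde O$ also hides logarithmic factors.

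### 2.1 Multi-group learning with general losses

A *loss* assigns a number $L(\mathcal D,f)\in[0,1]$ to each distribution and each predictor $f:\mathcal X\to\mathcal Z$. Put $L(f\mid g)=L(\mathcal D_g,f)$. The goal is
$$L(f\mid g)\le\min_{h\in\mathcal H}L(h\mid g)+\epsilon\qquad\text{for all }g\in\mathcal G.\tag{1}$$

We use three properties of losses.

- $L$ is *proper* if there is a link $\varphi:\mathcal X\times[0,1]\to\mathcal Z$ such that, for every marginal and every function $p$, the predictor $x\mapsto\varphi(x,p(x))$ minimizes the loss under the resulting distribution.
- $L$ is *$(m,\epsilon)$-estimable* if some statistic $\hat L((x_i,y_i,f(x_i))_{i\le m})$ of $m$ i.i.d. examples is within $\epsilon$ of $L(\mathcal D,f)$ with probability at least $9/10$, for all $\mathcal D$ and $f$.
- $L$ has *degree $d$* if $L(\mathcal D,f)=\mathbb E\,k((x_i,y_i,f(x_i))_{i\le d})$ for some $[0,1]$-valued function $k$ of $d$ i.i.d. examples.

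Properness is the assumption in Rothblum and Yona's learning theorem. They also show it is necessary when the optimal prediction on a single input is unique. Estimability is a weaker form of their uniform convergence assumption.

Binned calibration error is proper with link $\varphi(x,v)=v$. So is the ranking loss (Clémençon et al., 2008), which has degree two and kernel
$$\mathbf 1[y_1=1,\,y_2=0]\left(\mathbf 1[z_1<z_2]+\tfrac12\mathbf 1[z_1=z_2]\right).$$

### 2.2 Indistinguishable forecasts

A *forecaster* is a function $V:\mathcal X\to[0,1]$. A *test of size $m$* is a pair $a=(g,A)$, where $g$ is a group and $A:(\mathcal X\times\mathcal Y\times[0,1])^m\to[0,1]$. Its advantage is
$$\operatorname{Adv}_a(V)=\mathbb E\,A\big((x_i,y_i,V(x_i))_{i\le m}\big)-\mathbb E\,A\big((x_i,\tilde y_i,V(x_i))_{i\le m}\big).$$
Here the $(x_i,y_i)$ are i.i.d. from $\mathcal D_g$, and the simulated labels $\tilde y_i\sim\operatorname{Ber}(V(x_i))$ are independent given the inputs.

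The next lemma is essentially the reduction of Rothblum and Yona.

**Lemma 1.** *Let $L$ be proper. In each case below there is a family of $|\mathcal G||\mathcal H|$ tests, not depending on $\mathcal D$, such that $f(x)=\varphi(x,V(x))$ satisfies (1) whenever all their advantages are at most $\eta$.*

*(a) If $L$ is $(m,\epsilon/4)$-estimable, the tests have size $m$ and $\eta=1/2$.*

*(b) If $L$ has degree $d$, the tests have size $d$ and $\eta=\epsilon/2$.*

For Sections 3 and 4, fix a finite family $\mathcal A$ of tests of size $m$, a sample size $n$, and $\eta,\delta\in(0,1)$. Set
$$\theta=\eta/10,\qquad \Lambda=\ln(8n|\mathcal A|/\delta)>2.$$

## 3 From tests to bets

A bet $u\in[-1,1]$ against a forecast $v$ pays $u(y-v)$. We score it with a quadratic penalty:
$$G_c(u;y,v)=u(y-v)-c\,u^2|y-v|.$$

Fix a test $(g,A)$ and any sequence $(x_j,y_j,v_j)_{j\le m}$. Let $F_i$ be the expected value of $A$ when the labels in positions $j>i$ are replaced by independent $\operatorname{Ber}(v_j)$ labels. Define
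$$\Delta_i=F_i|_{y_i=1}-F_i|_{y_i=0},\qquad b_i=4F_{i-1}+(1-2v_i)\Delta_i,\qquad U_i=\theta\Delta_i(1-2\theta b_i).$$
The bet $U_i$ does not depend on $y_i,\dots,y_m$.

**Lemma 2.** *For every sequence, $|U_i|\le1$ and*
$$\sum_{i=1}^mG_1(U_i;y_i,v_i)\ge\theta(F_m-F_0)-4\theta^2.$$

Thus a test with advantage $\eta$ gives a bet with expected score of order $\eta^2/m$. A plain hybrid argument would give only $\eta^2/m^2$.

### 3.1 Admissible forecasts

To obtain a deterministic predictor, we keep forecasts at frequent inputs close to their empirical label means. Take $n$ examples. Let $k_x$ count those with input $x$, and let $\hat p_x$ be their mean label. With $\alpha(v)=\arcsin\sqrt v$, put
$$I_x=\left\{v\in[0,1]:|\alpha(v)-\alpha(\hat p_x)|\le\sqrt{\Lambda/k_x}\right\},\qquad r_x^2=\min\{1,18\Lambda/k_x\}.$$
If $k_x=0$, take $I_x=[0,1]$ and $r_x=1$.

The rounding map $\operatorname{rd}_x$ first projects onto $I_x$ and then applies $v\mapsto(\lfloor nv\rfloor+1)/(n+2)$. Its values lie in the grid $\mathcal V=\{j/(n+2):1\le j\le n+1\}$, and we call them *admissible at $x$*.

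Let $\ell(v,y)=-y\ln v-(1-y)\ln(1-v)$ be the logarithmic loss, and let $\rho(x,v)=\mathbb E[\,|y-v|\mid x]$.

**Lemma 3.** *With probability at least $1-3\delta/8$, the following hold for every $x$.*

*(a) $(p(x)-v)^2\le r_x^2\,\rho(x,v)$ for all $v$ admissible at $x$.*

*(b) $\mathcal D(x)\,r_x^2\le36\Lambda/n$.*

*(c) $\mathbb E[\ell(\operatorname{rd}_x(v),y)\mid x]\le\mathbb E[\ell(v,y)\mid x]+2/n$ for all $v\in(0,1)$.*

Lemmas 4–6 condition on a sample with these properties.

### 3.2 A convex certificate

An online-to-batch conversion averages forecasters, but the advantage of a test need not be convex under averaging. We therefore bound it by a convex quantity, maximizing over everything the test might see at the other $m-1$ positions.

Fix $a=(g,A)$ and a *block* $B=(x_1,\dots,x_m)$. Each choice of position $i$, labels in $\{0,1\}^m$, and forecasts in $\mathcal V^m$ defines a betting rule $u(x,v)$ in two steps:

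1. Compute $U_i$ with $(x_i,v_i)$ replaced by $(x,v)$.
2. Clip the result to magnitude at most $r_x/\sqrt{v(1-v)}$.

Let $\mathcal U(a,B)$ list these rules together with the zero rule. It has $J=1+m(2n+2)^m$ entries, so $\ln J\le2m\Lambda$.

A *randomized forecaster* $\mu$ assigns to each $x$ a distribution on admissible values. Deterministic admissible forecasters are a special case. Define
$$\Gamma_c(\mu,u)=\mathbb E_{(x,y)\sim\mathcal D_g,\ v\sim\mu(x)}\,G_c(u(x,v);y,v),$$
$$\Phi_c(\mu;a,B)=\max_{u\in\mathcal U(a,B)}\Gamma_c(\mu,u),\qquad \Phi_c(\mu;a)=\mathbb E_B\,\Phi_c(\mu;a,B),$$
where $B$ consists of $m$ i.i.d. inputs from $\mathcal D_g$. Both versions of $\Phi_c$ lie in $[0,1]$ and are convex in $\mu$.

**Lemma 4.** *Every deterministic admissible forecaster $V$ satisfies*
$$\theta\operatorname{Adv}_a(V)\le4\theta^2+m\,\Phi_1(V;a).$$

Fixing the randomness of a forecaster costs little.

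**Lemma 5.** *Let $\mu$ be a randomized forecaster, and draw $V(x)\sim\mu(x)$ independently for each $x$. With probability at least $1-\delta/8$,*
$$\Phi_1(V;a)\le\Phi_{1/2}(\mu;a)+\frac{2400\,m\Lambda^2}{n\gamma}\qquad\text{for all }a\in\mathcal A.$$

## 4 A reduction to stacked sleeping experts

It remains to make $\Phi_{1/2}$ small. Following Tosh and Hsu (2022), we pair each betting rule with its group and treat the pair as a sleeping expert. A single learner of this kind competes only with rules from the blocks it was given, whereas $\Phi_{1/2}$ concerns a fresh block.

We therefore use a stack of learners. Each receives fresh blocks and corrects the forecasts of the layer below. If a fresh block offers a profitable bet on $g$, the sleeping experts guarantee forces the logarithmic loss *on $g$ itself* to fall, whatever the other groups demand. Each group thus has its own bounded potential, which limits how often this can happen. All layers share one stream of labeled examples.

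---

**Algorithm 1: Stacked sleeping experts**

**Input:** Tests $\mathcal A$, parameters $\eta,\gamma,\delta$, and three independent samples of size $n$.

1. Use the first sample to define $\operatorname{rd}_x$ and $r_x$.
2. Divide the second sample into $R=\lfloor n/s\rfloor$ pools of size $s=\lceil8m\Lambda/\gamma\rceil$. For $a=(g,A)$, let $B_{a,\tau}$ be the first $m$ inputs of pool $\tau$ that lie in $g$. Abort if there are too few.
3. Give layer $\tau$ an expert $e=(a,u)$ of weight $w_e=1$ for every $a\in\mathcal A$ and $u\in\mathcal U(a,B_{a,\tau})$. This expert is awake on the group of $a$, and we write $u_e$ for its rule.
4. For each example $(x_t,y_t)$ of the third sample, $t=1,\dots,n$:
   - **Forecast.** Set $V_{0,t}(x)=\operatorname{rd}_x(1/2)$. For $\tau=1,\dots,R$, define $V_{\tau,t}$ as follows. At input $x$, let $v=V_{\tau-1,t}(x)$, and let $q$ be the normalized weights of the experts in layer $\tau$ that are awake at $x$. Put $\bar u=\mathbb E_{e\sim q}\,u_e(x,v)$, or $\bar u=0$ if none is awake. Then
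   $$V_{\tau,t}(x)=\operatorname{rd}_x\big(v+\bar u\,v(1-v)/4\big).$$
   - **Update.** In each layer, with $v$ and $q$ evaluated at $x_t$, multiply the weight of each awake expert $e$ by $1+\zeta_{e,t}/64$, where
   $$\zeta_{e,t}=G_{3/8}(u_e(x_t,v);y_t,v)-\mathbb E_{e'\sim q}\,G_{3/8}(u_{e'}(x_t,v);y_t,v).$$
5. Let $\mu_\tau(x)$ be the law of $V_{\tau,t}(x)$ for uniformly random $t$. Put $\bar\mu=\frac1R\sum_{\tau=0}^{R-1}\mu_\tau$.

**Output:** The function $V$ obtained by drawing $V(x)\sim\bar\mu(x)$ once for each $x$, independently.

---

The final draws can be made on demand and stored. They are part of the learner's randomness, so the output is an ordinary function.

**Lemma 6.** *Suppose $n\ge s$. With probability at least $1-3\delta/8$, Algorithm 1 does not abort and*
$$\Phi_{1/2}(\bar\mu;a)\le\frac{600\,m\Lambda^2}{n\gamma}\qquad\text{for all }a\in\mathcal A.$$

**Theorem 7.** *If $n\ge5\cdot10^4\,m^2\Lambda^2/(\eta^2\gamma)$, then with probability at least $1-\delta$, Algorithm 1 returns $V$ with $\operatorname{Adv}_a(V)\le\eta$ for all $a\in\mathcal A$.*

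The two parts of Lemma 1 now give our learning guarantees.

**Theorem 8.** *Let $L$ be proper and $(m,\epsilon/4)$-estimable. A deterministic predictor satisfying (1) can be learned with probability at least $1-\delta$ from*
$$O\left(\frac{m^2}{\gamma}\log^2\frac{2m|\mathcal G||\mathcal H|}{\gamma\delta}\right)$$
*examples.*

**Corollary 9.** *If $L$ is proper and has degree $d$, the same conclusion holds with*
$$O\left(\frac{d^2}{\epsilon^2\gamma}\log^2\frac{2d|\mathcal G||\mathcal H|}{\epsilon\gamma\delta}\right)$$
*examples. For fixed $d$, training and prediction take time polynomial in the sample size, $|\mathcal G|$, and $|\mathcal H|$, counting evaluations of the kernel, link, groups, and hypotheses as single steps.*

For the ranking loss, this gives one score $f$ satisfying
$$\operatorname{AUC}(f\mid g)\ge\max_{h\in\mathcal H}\operatorname{AUC}(h\mid g)-\frac{\epsilon}{p_g(1-p_g)}$$
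on every group whose positive rate $p_g$ lies in $(0,1)$.

## 5 A quadratic lower bound

We construct a loss that can be made small in two ways. The first is to obey a demand made by the group, and the second is to predict the labels well. Either group alone can take the first way. Their demands conflict, however, so a common predictor must take the second.

Let $\mathcal X=[M]\cup\{o_0,o_1,o_*\}$ and $\mathcal Z=[0,1]$. Put $T(a)=\min\{1,\sqrt M\,a\}$, and write $\mathcal D(x,y)$ for joint probabilities. Define
$$W(\mathcal D,f)=\sum_{b\in\{0,1\}}\mathcal D(o_b)\,\mathbb E\big[\mathbf 1[x\in[M]]\,|f(x)-b|\big],$$
$$S(\mathcal D,f)=\mathbb E\big[\mathbf 1[x\in[M]]\,(f(x)-y)^2\big],$$
$$K(\mathcal D)=\sum_{x\in[M]}T(\mathcal D(x,0))\,T(\mathcal D(x,1)),\qquad C(\mathcal D)=\min\{1,\sqrt{K(\mathcal D)}\}.$$
The loss is
$$L(\mathcal D,f)=\min\big\{W(\mathcal D,f),\ (S(\mathcal D,f)-C(\mathcal D))_+\big\}.\tag{2}$$
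The term $C$ is an allowance for label noise, which makes the loss proper. It can be estimated from repeated inputs with about $\sqrt M$ examples.

**Theorem 10.** *For every $M\ge1$, the loss (2) is proper and has the following properties.*

*(a) There is an absolute constant $c$ such that, for any $\epsilon,\delta\in(0,1)$, any $\mathcal D$, and any $k$ predictors, the following holds. On a sample of size at least $c(\sqrt M/\delta+\ln(2k/\delta))/\epsilon^2$, with probability at least $1-\delta$, all $k$ losses under the empirical distribution are within $\epsilon$ of their true values. In particular, $L$ is $(O(\sqrt M/\epsilon^2),\epsilon)$-estimable.*

*(b) Let $\gamma\le1/2$. There are two groups and two hypotheses such that every learner using at most $M/(10\gamma)$ examples fails (1) for $\epsilon=1/40$, with probability greater than $1/3$, on some distribution giving each group mass $\gamma$.*

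At $\epsilon=1/40$ we have $m=O(\sqrt M)$, so Theorem 8 is tight up to logarithmic factors. Multiplying the loss by $40\epsilon$ gives the same conclusion for every smaller $\epsilon$. By Lemma 1, the factor $m^2$ in Theorem 7 is also necessary at $\eta=1/2$.

## 6 Discussion and open problems

For proper losses, the worst-case cost of multi-group learning is the square of the cost of estimation, up to logarithmic factors and the factor $1/\gamma$. Three questions remain.

**Computation.** Algorithm 1 maintains $n^{O(m)}$ experts per test. Can its sample complexity be attained in time polynomial in $m$?

**Group-specific rates.** Our bounds use a common lower bound $\gamma$ on group mass. For decomposable losses, each group can receive a rate determined by its own mass. We do not know whether that holds here.

**Beyond properness.** When optimal predictions are not unique, a loss might always admit a multi-group solution without having a pointwise link. Our results do not cover such losses.

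## A Missing proofs from Section 2

### A.1 Proof of Lemma 1

Let $\tilde{\mathcal D}_g$ have the marginal of $\mathcal D_g$ and label probabilities $V$. By properness, $L(\tilde{\mathcal D}_g,f)\le L(\tilde{\mathcal D}_g,h)$ for all $h$. We use one test for each pair $(g,h)$. It can compute both $f(x_i)=\varphi(x_i,v_i)$ and $h(x_i)$ from its input.

(a) The test outputs 1 if the estimate $\hat L$ for $f$ exceeds that for $h$ by more than $\epsilon/2$, and 0 otherwise. Under either distribution, both estimates are accurate to $\epsilon/4$ with probability at least $4/5$. So the test accepts simulated labels with probability at most $1/5$. If $L(f\mid g)>L(h\mid g)+\epsilon$, it accepts real labels with probability at least $4/5$, and its advantage exceeds $1/2$.

(b) The test outputs $(1+k_f-k_h)/2$, where $k_f$ and $k_h$ are the kernel values under the two predictors. Its simulated expectation is at most $1/2$. Hence $L(f\mid g)-L(h\mid g)$ is at most twice its advantage. ∎

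## B Missing proofs from Section 3

### B.1 Proof of Lemma 2

Put $z_i=y_i-v_i$. Since $F_{i-1}$ averages the two values of $F_i$ with weights $v_i$ and $1-v_i$, we have $F_i-F_{i-1}=\Delta_iz_i$. Checking both labels gives $2z_i^2=|z_i|+(1-2v_i)z_i$. Therefore
$$2(F_i^2-F_{i-1}^2)=4F_{i-1}\Delta_iz_i+2\Delta_i^2z_i^2=b_i\Delta_iz_i+\Delta_i^2|z_i|,$$
and so
$$U_iz_i=\theta(F_i-F_{i-1})-4\theta^2(F_i^2-F_{i-1}^2)+2\theta^2\Delta_i^2|z_i|.$$

Since $b_i\in[-1,5]$ and $\theta\le1/10$, we have $1-2\theta b_i\in[0,6/5]$. Thus $U_i^2\le2\theta^2\Delta_i^2\le1$, and
$$G_1(U_i;y_i,v_i)\ge\theta(F_i-F_{i-1})-4\theta^2(F_i^2-F_{i-1}^2).$$
Sum over $i$ and use $F_m^2-F_0^2\le1$. ∎

### B.2 Proof of Lemma 3

For Bernoulli parameters $v,w$, Jensen's inequality gives
$$\operatorname{KL}(v\|w)\ge-2\ln\left(\sqrt{vw}+\sqrt{(1-v)(1-w)}\right)=-2\ln\cos(\alpha(v)-\alpha(w)).$$
Since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, it follows that
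$$\operatorname{KL}(v\|w)\ge(\alpha(v)-\alpha(w))^2.\tag{3}$$

Condition on the sampled inputs. For each observed $x$, the Chernoff bound gives $\Pr[\operatorname{KL}(\hat p_x\|p(x))>\Lambda/k_x]\le2e^{-\Lambda}$. By (3), we have $p(x)\in I_x$ for all $x$, except with probability $2ne^{-\Lambda}$.

At most $n$ inputs have $\mathcal D(x)\ge8\Lambda/n$. Over the draw of the inputs, each of them has $k_x\ge n\mathcal D(x)/2$ except with probability $e^{-\Lambda}$. The total failure probability is at most $3ne^{-\Lambda}\le3\delta/8$. Assume no failure occurs. Part (b) then follows from the definition of $r_x$ for these inputs, and from $r_x\le1$ for the others.

The grid value $v'=(\lfloor nv\rfloor+1)/(n+2)$ satisfies
$$v'\ge\frac n{n+2}\,v,\qquad 1-v'\ge\frac n{n+2}\,(1-v).\tag{4}$$
So the grid step increases the logarithmic loss by at most $2/n$. The expected logarithmic loss is convex and minimized at $p(x)\in I_x$, so projection onto $I_x$ does not increase it. This proves (c).

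For (a), write $p=p(x)$ and $\rho=\rho(x,v)=p(1-v)+v(1-p)$. We always have $|p-v|\le\rho\le1$, which handles $r_x=1$. Otherwise $k_x\ge1$. By (3) and (4), the grid step moves $\alpha$ by at most $\sqrt{2/n}\le\sqrt{\Lambda/k_x}$. Hence every admissible $v$ has $|\alpha(v)-\alpha(p)|\le3\sqrt{\Lambda/k_x}$. Finally,
$$p-v=\sin(\alpha(p)-\alpha(v))\left(\sqrt{p(1-v)}+\sqrt{v(1-p)}\right),$$
so $(p-v)^2\le(9\Lambda/k_x)\cdot2\rho=r_x^2\rho$. ∎

### B.3 Proof of Lemma 4

We first show that clipping cannot lower the expected score. Fix $x$ and an admissible $v$, and write $\rho=\rho(x,v)\ge v(1-v)>0$. The function
$$u\mapsto\mathbb E[G_1(u;y,v)\mid x]=u(p(x)-v)-u^2\rho$$
is concave. By Lemma 3(a), its maximizer has magnitude
$$\frac{|p(x)-v|}{2\rho}\le\frac{r_x}{\sqrt{v(1-v)}}.$$
The clipping interval therefore contains the maximizer, which proves the claim.

Now draw $m$ i.i.d. examples from $\mathcal D_g$ and set $v_j=V(x_j)$. Then $\mathbb E[F_m-F_0]=\operatorname{Adv}_a(V)$.

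Fix $i$. Let $B^{(i)}$ be the block of inputs with $x_i$ replaced by an independent copy. Condition on this block and on the labels $y_j$ for $j\ne i$. Then $U_i$ is the unclipped version of a fixed rule in $\mathcal U(a,B^{(i)})$, evaluated at $(x_i,V(x_i))$. The example $(x_i,y_i)$ still has law $\mathcal D_g$, so the conditional expected score is at most $\Phi_1(V;a,B^{(i)})$.

Thus $\mathbb E\,G_1(U_i;y_i,v_i)\le\Phi_1(V;a)$ for each $i$. Taking expectations in Lemma 2 completes the proof. ∎

### B.4 Proof of Lemma 5

Fix a test $a=(g,A)$, a block $B$, and a rule in $\mathcal U(a,B)$. At an input $x\in g$, abbreviate $v=V(x)$, $u=u(x,v)$, $p=p(x)$, $\rho=\rho(x,v)$, and $r=r_x$. Put
$$Q_x=u^2\rho,\qquad Z_x=u(p-v)-Q_x.$$

By Lemma 3(a),
$$\rho=2v(1-v)+(1-2v)(p-v)\le2v(1-v)+r\sqrt\rho\le2v(1-v)+\frac{r^2+\rho}2.$$
Thus $\rho\le4v(1-v)+r^2$. Clipping and $|u|\le1$ now give $Q_x\le5r^2$. Lemma 3(a) also gives $|u(p-v)|\le r\sqrt{Q_x}$. Consequently,
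$$Z_x\le r^2/4,\qquad Z_x^2\le(1+\sqrt5)^2r^2Q_x\le11r^2Q_x.$$

Let $\omega_x=\mathcal D_g(x)$ and $\lambda=n\gamma/(800\Lambda)$. Lemma 3(b) implies $\lambda\omega_xr_x^2\le36/800<1/22$. Since $e^t\le1+t+t^2$ for $t\le1$,
$$\mathbb E_V\,e^{\lambda\omega_xZ_x}\le\exp\big(\lambda\omega_x\,\mathbb E_V[Z_x+Q_x/2]\big).$$

Now $\sum_x\omega_xZ_x=\Gamma_1(V,u)$ and $\sum_x\omega_x\mathbb E_V[Z_x+Q_x/2]=\Gamma_{1/2}(\mu,u)$. Independence over $x$, with bounded convergence when $\mathcal X$ is infinite, gives
$$\mathbb E_V\exp\big(\lambda[\Gamma_1(V,u)-\Gamma_{1/2}(\mu,u)]\big)\le1.$$

A difference of maxima is at most the maximum difference. Applying Jensen's inequality over $B$ and bounding the maximum by a sum,
$$\mathbb E_V\,e^{\lambda[\Phi_1(V;a)-\Phi_{1/2}(\mu;a)]}\le\mathbb E_B\sum_{u\in\mathcal U(a,B)}\mathbb E_V\,e^{\lambda[\Gamma_1(V,u)-\Gamma_{1/2}(\mu,u)]}\le J.$$
By Markov's inequality, $\Phi_1(V;a)-\Phi_{1/2}(\mu;a)\le(\ln J+\Lambda)/\lambda\le3m\Lambda/\lambda$, except with probability $e^{-\Lambda}$. A union bound over $\mathcal A$ finishes the proof. ∎

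## C Missing proofs from Section 4

### C.1 Proof of Lemma 6

Each pool contains, in expectation, at least $8m\Lambda$ inputs from each group. By the Chernoff bound, it contains fewer than $m$ with probability at most $e^{-\Lambda}$. The algorithm therefore aborts with probability at most $R|\mathcal A|e^{-\Lambda}\le\delta/8$.

For the rest of the proof, extend the pools to independent infinite sequences. This changes nothing unless the algorithm aborts. Each $B_{a,\tau}$ now consists of $m$ i.i.d. inputs from the group of $a$, and different layers have independent blocks.

**An online-to-batch guarantee for one layer.** Condition on all blocks. Each layer has $N=|\mathcal A|J$ experts, and $\ln N\le3m\Lambda$. Set $\zeta_{e,t}=0$ when $e$ is asleep.

We have $|\zeta_{e,t}|\le11/4$, so weights remain positive. The weighted sum of the $\zeta_{e,t}$ in a layer is zero, so the layer's total weight remains $N$. For every expert $e$, writing $\zeta_t=\zeta_{e,t}$, we obtain
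$$\prod_{t=1}^n(1+\zeta_t/64)\le N.\tag{5}$$

Let $\mathbb E_t$ denote expectation over $(x_t,y_t)$ given the earlier examples. All the functions $V_{\tau,t}$ are determined by those earlier examples. The product
$$\prod_{t=1}^n\frac{(1+\zeta_t/64)^{-1}}{\mathbb E_t[(1+\zeta_t/64)^{-1}]}$$
has mean one. It is thus at most $Ne^\Lambda$ for all experts in all layers, except with probability $Re^{-\Lambda}\le\delta/8$. On this event, (5) gives
$$-\sum_t\ln\mathbb E_t[(1+\zeta_t/64)^{-1}]\le2\ln N+\Lambda\le7m\Lambda.$$
Using $(1+b)^{-1}\le1-b+2b^2$ for $|b|\le1/2$, and $-\ln w\ge1-w$, we conclude that
$$\sum_t\mathbb E_t[\zeta_t-\zeta_t^2/32]\le448\,m\Lambda.\tag{6}$$

**Profitable bets reduce the group's logarithmic loss.** Suppose $e$ belongs to layer $\tau$ and is awake at $x_t$. Write $v=V_{\tau-1,t}(x_t)$ and $z=y_t-v$, and suppress the arguments of the rules and scores. For $|u|\le1$ we have $G_{3/8}(u)^2\le2u^2|z|$. Hence
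$$\zeta_t^2\le4\left(u_e^2+\mathbb E_{e'\sim q}\,u_{e'}^2\right)|z|,$$
and therefore
$$\zeta_t-\zeta_t^2/32\ge G_{1/2}(u_e)-\mathbb E_{e'\sim q}\,G_{1/4}(u_{e'}).\tag{7}$$

Let $v^+=v+\bar u\,v(1-v)/4\in(0,1)$ be the forecast before rounding. Checking both labels shows that $\ell(v,y_t)-\ell(v^+,y_t)=\ln(1+\bar uz/4)$. Since $\ln(1+b)\ge b-b^2$ for $|b|\le1/2$,
$$\mathbb E_{e'\sim q}\,G_{1/4}(u_{e'})\le\bar uz-\frac{\bar u^2z^2}4\le4\big(\ell(v,y_t)-\ell(v^+,y_t)\big).\tag{8}$$

Let $a=(g,A)$ be the test of $e$, and define
$$\Psi_\tau=\mathbb E_{(x,y)\sim\mathcal D_g,\ v\sim\mu_\tau(x)}\,\ell(v,y).$$
Combine (6)–(8), account for rounding by Lemma 3(c), and divide by $n\Pr[x\in g]\ge n\gamma$. This gives
$$\Gamma_{1/2}(\mu_{\tau-1},u_e)\le4(\Psi_{\tau-1}-\Psi_\tau)+\frac8n+\frac{448\,m\Lambda}{n\gamma}.$$

We have $\Psi_R\ge0$, and Lemma 3(c) gives $\Psi_0\le\ln2+2/n\le1$. Maximizing over the rules of $a$ and summing over layers yields
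$$\sum_{\tau=1}^R\Phi_{1/2}(\mu_{\tau-1};a,B_{a,\tau})\le4+\frac{452\,Rm\Lambda}{n\gamma}.\tag{9}$$

**Passing to fresh blocks.** Now condition on the third sample instead, and reveal the pools in order. The forecaster $\mu_{\tau-1}$ depends only on pools $1,\dots,\tau-1$. So the $\tau$th summand $Y_\tau\in[0,1]$ of (9) has conditional mean $\bar Y_\tau=\Phi_{1/2}(\mu_{\tau-1};a)$.

Since $e^{-b}\le1-b/2$ on $[0,1]$, the variable $\exp\big(\sum_\tau(\bar Y_\tau/2-Y_\tau)\big)$ has expectation at most one. Hence
$$\sum_\tau\bar Y_\tau\le2\sum_\tau Y_\tau+2\Lambda$$
for all tests, except with probability $|\mathcal A|e^{-\Lambda}\le\delta/8$.

Finally, $R\ge n/(2s)\ge n\gamma/(18m\Lambda)$. Convexity and (9) give
$$\Phi_{1/2}(\bar\mu;a)\le\frac{8+2\Lambda}{R}+\frac{904\,m\Lambda}{n\gamma}\le\frac{(108+452)\,m\Lambda^2}{n\gamma},$$
where we used $\Lambda\ge2$. The three failure probabilities sum to at most $3\delta/8$. ∎

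### C.2 Proof of Theorem 7

The assumption on $n$ implies $n\ge s$. The conclusions of Lemma 3, Lemma 6, and Lemma 5 applied to $\bar\mu$ hold together with probability at least $1-7\delta/8$. In that case, $\Phi_1(V;a)\le3000\,m\Lambda^2/(n\gamma)$ for every $a$. Lemma 4 with $\theta=\eta/10$ gives
$$\operatorname{Adv}_a(V)\le0.4\,\eta+\frac{30000\,m^2\Lambda^2}{\eta n\gamma}\le\eta.\qquad∎$$

### C.3 Proofs of Theorem 8 and Corollary 9

The condition of Theorem 7 is met by some
$$n=O\left(\frac{m^2}{\eta^2\gamma}\log^2\frac{2m|\mathcal A|}{\eta\gamma\delta}\right).$$
Run Algorithm 1 on the tests of Lemma 1(a) or 1(b), respectively, and return $x\mapsto\varphi(x,V(x))$.

For tests of size $d$, there are at most $n$ layers, each with $|\mathcal G||\mathcal H|(1+d(2n+2)^d)$ experts. Each rule can be evaluated with $O(2^d)$ calls to its test. This gives polynomial time for fixed $d$. ∎

## D Missing proofs from Section 5

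### D.1 Properness

We show that $L(\mathcal D,p)=0$ for every $\mathcal D$. Put $c_x=\min\{\mathcal D(x,0),\mathcal D(x,1)\}$ for $x\in[M]$. Then
$$S(\mathcal D,p)=\sum_{x\in[M]}\mathcal D(x)\,p(x)(1-p(x))\le\sum_{x\in[M]}c_x\le1.$$

If $K(\mathcal D)\ge1$, then $S\le1=C$. Otherwise every $c_x$ is below $1/\sqrt M$, so $Mc_x^2\le T(\mathcal D(x,0))\,T(\mathcal D(x,1))$. By Cauchy–Schwarz,
$$S\le\Big(M\sum_xc_x^2\Big)^{1/2}\le\sqrt K=C.$$
In both cases the loss is zero, so $L$ is proper with link $\varphi(x,v)=v$. ∎

### D.2 Proof of Theorem 10(a)

The loss is 1-Lipschitz in each of $W$, $S$, and $C$. The term $S$ is the mean of a $[0,1]$-valued variable, and $W$ is a sum of two products of such means. Hoeffding's inequality controls both, for all $k$ predictors, with $O(\ln(2k/\delta)/\epsilon^2)$ examples.

It remains to control $C$, which does not depend on the predictor. For a sample of size $s$, put $\sigma=s/\sqrt M$ and $\xi=(\sigma\delta)^{-1/2}$, and suppose $\xi\le1/8$. We show that the empirical value of $C$ has error at most $8\xi$ with probability at least $1-5\delta$. Rescaling $\epsilon$ and $\delta$ then proves the claim.

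**Poisson sampling.** In terms of the sample counts $N_{x,y}$, the empirical value of $K$ is
$$\hat K=\sum_{x\in[M]}H_{x,0}H_{x,1},\qquad H_{x,y}=\min\{1,N_{x,y}/\sigma\}.$$
With $\sigma$ fixed, adding examples cannot decrease this expression. Consider prefixes of an infinite sample whose lengths are Poisson with means $(1-\xi)s$ and $(1+\xi)s$. By Chebyshev's inequality, these lengths bracket $s$ except with probability $3/(\xi^2s)\le3\delta$. It suffices to prove the error bound for each Poisson sample with failure probability $\delta$. In either sample, the counts are independent.

**One count.** Consider a pair $(x,y)$ of mass $a$. The variable $X=N_{x,y}/\sigma$ has mean $\nu=(1\pm\xi)\sqrt M\,a$ and variance $\nu/\sigma$. Write $H=\min\{1,X\}$ and $t=\min\{1,\nu\}$. Note that $|t-T(a)|\le\xi T(a)$.

If $\nu<1$, then $|H-t|\le|X-\nu|$. If $\nu\ge1$, then $|H-t|\le|1-X/\nu|$. In both cases,
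$$\operatorname{Var}H\le\mathbb E(H-t)^2\le t/\sigma.$$

Jensen's inequality gives $\mathbb EH\le t$. If $\nu\ge1/2$, then $t-\mathbb EH\le\sqrt{t/\sigma}\le2\xi t$. If $\nu<1/2$, then
$$t-\mathbb EH=\mathbb E(X-1)_+\le\frac{\mathbb E(X-\nu)^2}{4(1-\nu)}\le\frac t{2\sigma}\le2\xi t.$$
Thus $(1-3\xi)T(a)\le\mathbb EH\le(1+\xi)T(a)$.

**Summing.** For the two independent factors $H,H'$ belonging to one input, with corresponding values $t,t'$,
$$\operatorname{Var}(HH')=\mathbb E[H^2]\operatorname{Var}H'+(\mathbb EH')^2\operatorname{Var}H\le2tt'/\sigma.$$
Summing over inputs gives $|\mathbb E\hat K-K|\le6\xi K$ and $\operatorname{Var}\hat K\le4K/\sigma$.

If $K=0$, then $\hat K=0$ almost surely. Otherwise, Chebyshev's inequality gives $|\hat K-K|\le6\xi K+2\xi\sqrt K$ with probability at least $1-\delta$. On this event,
$$\big|\sqrt{\hat K}-\sqrt K\big|\le6\xi\sqrt K+2\xi.$$
For $K\le1$, the right side is at most $8\xi$. For $K>1$, the inequality implies $\sqrt{\hat K}\ge1-8\xi$. Either way, the error after truncation at 1 is at most $8\xi$. ∎

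### D.3 Proof of Theorem 10(b)

For $b\in\{0,1\}$, let $g_b=[M]\cup\{o_b\}$, and let $h_b$ be the constant predictor $b$. Put mass $\gamma/2$ on each of $o_0$ and $o_1$, spread mass $\gamma/2$ uniformly over $[M]$, and put the remainder on $o_*$. Choose $y^*\in\{0,1\}^M$ uniformly at random. Label each $x\in[M]$ by $y^*_x$, and label the other inputs 0.

Labels are deterministic, so $C(\mathcal D_{g_b})=0$. Hence
$$L(f\mid g_b)=\min\left\{\frac1{4M}\sum_{x\in[M]}|f(x)-b|,\ \ \frac1{2M}\sum_{x\in[M]}(f(x)-y^*_x)^2\right\}.$$
In particular, $L(h_b\mid g_b)=0$. For any $f$, the first terms for $b=0$ and $b=1$ sum to $1/4$, so one of them is at least $1/8$.

A sample of size at most $M/(10\gamma)$ contains at most $M/20$ draws from $[M]$ in expectation. With probability at least $9/10$, it therefore misses at least $M/2$ inputs.

Condition on such a sample and on the learner's output $f$. The missing labels are independent fair bits. At each missing input, at least one of the two labels gives squared error at least $1/4$. By symmetry of the binomial distribution, with probability at least $1/2$ this error occurs at $M/4$ or more inputs. The second term in the minimum is then at least $1/32$.

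Thus, with probability at least $9/20$, some group has excess loss at least $1/32>1/40$. Averaging over $y^*$ gives a fixed distribution on which the learner fails with at least this probability. ∎
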